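# Elicitation for sets of probabilities: a proof by comparing slopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schervish, Seidenfeld, Gong, Kadane and Stern determine which forecasts of an event are admissible under a strictly proper scoring rule and an arbitrary set of probabilities. For real-valued scores, E-admissibility returns the set and Maximality returns its closed convex hull. If there is a Maximin forecast in (0, 1), Γ-Maximin returns the point of the hull nearest to it. We derive all three conclusions, including the exclusion of randomized forecasts, from a one-line comparison of slopes. The proof uses no integral representation, minimax theorem or separation theorem. It extends to infinite scores under those authors' endpoint continuity assumption, with a necessary exception for Maximality at the forecasts 0 and 1. We also prove the companion result for countably additive distributions under summably bounded scores. Its Γ-Maximin clause, which assumes continuous scores, needs a correction.

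**Keywords.** elicitation, proper scoring rules, imprecise probability, Maximality, Γ-Maximin

## 1. Introduction

De Finetti [2] elicits a personal probability by penalizing a forecast with squared error. Schervish, Seidenfeld, Gong, Kadane and Stern [11] ask what a strictly proper penalty elicits from an agent who holds a set of probabilities. Their main result, Proposition 2.1 of [11], gives the answer for one event and three imprecise-probability (IP) decision rules.

Their proof starts from Schervish's integral representation of proper scoring rules [9]. From it they derive a monotonicity lemma and, by a longer calculation, an inequality for forecasts on the same side of the Maximin forecast. A limiting argument treats the endpoints of the hull. A dominance theorem from [10] removes randomized forecasts.

All of this can be replaced by one observation. As a function of the agent's probability, the expected loss of a forecast is a line, and a larger forecast has a smaller slope.

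**Example 1.1** (Brier score). At probability $p$, the forecast $x$ has expected squared error $x^2+(1-2x)p$. Let the agent's set be $\{0.1,0.3\}$. The line of a forecast $x>0.3$ lies above the line of $0.3$ at $p=0.3$. Since its slope is smaller, the gap widens to the left, so Maximality rejects $x$.

Now take $x=1/2$, whose line is horizontal. The same widening of the gap says that the worst case for the forecast $0.3$ is $p=0.3$. At that probability every other forecast does worse, so Γ-Maximin selects $0.3$.

Several ideas used here are old.

- The picture of forecasts as supporting lines is in Savage [8].
- Monotonicity of expected scores can be derived from propriety alone. See Nau [5, Proposition 3] and Fissler and Ziegel [3, Proposition 2.5]. Our Lemma 2.1 is a form of that familiar argument.
- Inequality (2.2) below is a one-dimensional Pythagorean inequality. Predd et al. [7] obtain such an inequality for continuous rules, through Bregman divergences, and use it to prove dominance.
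- Grünwald and Dawid [4] relate Pythagorean inequalities to saddle points. The chain (2.3) is the usual verification of a saddle point.
- For squared and logarithmic loss, minimax forecasts over an interval also appear in Christensen, Moon and Schorfheide [1].

Our contribution is to show that the slope comparison alone gives the whole proposition, for discontinuous rules as well. One inequality serves both Maximality and Γ-Maximin, and matching slopes gives an explicit improvement on each randomized forecast. None of the cited results is assumed.

Section 2 gives the proof for real-valued scores, and Appendix A extends it to infinite scores. Section 3 treats distributions. Two statements in [11] need amendment, as Examples A.1 and 3.1 show.

## 2. Eliciting a set of probabilities for one event

A forecast $x\in[0,1]$ for an event $F$ incurs the real-valued loss $g_1(x)$ if $F$ occurs and $g_0(x)$ otherwise. Its expected loss at $p=P(F)$ is

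$$\ell_x(p)=p\,g_1(x)+(1-p)\,g_0(x).$$

The rule is *strictly proper* if $\ell_x(x)<\ell_y(x)$ whenever $y\ne x$. We assume this throughout.

**Lemma 2.1.** *If $x<y$, then $\ell_x-\ell_y$ is strictly increasing.*

*Proof.* It is affine, negative at $x$, and positive at $y$. □

In particular, $\ell_x-\ell_y$ is negative at $0$ and positive at $1$. So $g_0$ is strictly increasing, $g_1$ is strictly decreasing, and both are bounded and measurable.

As in [11], the agent may randomize. An *option* is a countably additive Borel probability $\sigma$ on $[0,1]$, and a point mass is identified with the corresponding pure forecast. The expected loss $\ell_\sigma=\int\ell_y\,\sigma(dy)$ is again affine in $p$. Averaging the definition of strict propriety gives

$$\ell_x(x)<\ell_\sigma(x)\qquad\text{for every option }\sigma\ne x. \tag{2.1}$$

Let $\mathcal P\subseteq[0,1]$ be any nonempty set of probabilities for $F$. Say that $\tau$ *beats* $\sigma$ if $\ell_\tau<\ell_\sigma$ at every point of $\mathcal P$.

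**Definition 2.1.** An option $\sigma$ is

- *E-admissible* if it minimizes $\ell_\sigma(p)$ for some $p\in\mathcal P$;
- *M-admissible*, or maximal, if no option beats it;
- *Γ-Maximin* if it minimizes $\sup_{\mathcal P}\ell_\sigma$.

An option that is Γ-Maximin for the vacuous set $[0,1]$ is called *Maximin*.

Let $I=[\inf\mathcal P,\sup\mathcal P]$ be the closed convex hull of $\mathcal P$, and let $\bar x$ be the point of $I$ nearest to $x$. Note that a weak inequality between affine functions holds on $I$ whenever it holds on $\mathcal P$.

**Proposition 2.1** ([11, Proposition 2.1]). *Consider a real-valued strictly proper scoring rule.*

*(i) The E-admissible options are exactly the pure forecasts in $\mathcal P$.*

*(ii) The M-admissible options are exactly the pure forecasts in $I$.*

*(iii) If $p^*\in(0,1)$ is a Maximin forecast, then $z=\overline{p^*}$ is the unique Γ-Maximin option. That is, (a) $z=p^*$ if $p^*\in I$; (b) $z=\max I$ if $\max I\le p^*$; and (c) $z=\min I$ if $\min I\ge p^*$.*

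*Proof.* For $x\in[0,1]$ and $p\in I$, the point $\bar x$ lies between $x$ and $p$. So Lemma 2.1 gives

$$\ell_x(p)-\ell_{\bar x}(p)\ \ge\ \ell_x(\bar x)-\ell_{\bar x}(\bar x). \tag{2.2}$$

(i) This is (2.1).

(ii) If $x\notin I$, the right side of (2.2) is positive, so $\bar x$ beats $x$. If $x\in I$ and $\sigma$ beats $x$, then $\ell_\sigma\le\ell_x$ on $I$, which contradicts (2.1) at $x$.

If $\sigma$ is not pure, let $Y$ have law $\sigma$, and choose $t$ so that both $Y<t$ and $Y>t$ have positive probability. By strict propriety, the randomized forecasts $\min(Y,t)$ and $\max(Y,t)$ both have smaller expected loss than $\sigma$ at $p=t$. By Lemma 2.1, the slope of $\ell_\sigma$ lies between their slopes. Some mixture of the two therefore has a line that is parallel to $\ell_\sigma$ and strictly below it at $t$. This mixture beats $\sigma$.

(iii) The forecast $p^*$ minimizes $\max\{\ell_\sigma(0),\ell_\sigma(1)\}$. If $g_1(p^*)>g_0(p^*)$, moving a small probability to some $y\in(p^*,1)$ would lower this maximum, since $g_1(y)<g_1(p^*)$. The opposite inequality is excluded symmetrically. Hence $\ell_{p^*}$ is constant.

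With $x=p^*$, inequality (2.2) now says that $\ell_z\le\ell_z(z)$ on $I$. So, for every option $\sigma\ne z$,

$$\sup_{\mathcal P}\ell_z\ \le\ \ell_z(z)\ <\ \ell_\sigma(z)\ \le\ \sup_{\mathcal P}\ell_\sigma, \tag{2.3}$$

where the last step uses $z\in I$. □

**Remark.** Part (iii) is stated in [11] for continuous rules. Here continuity is needed only to guarantee that $p^*$ exists. With their normalization $g_0(0)=g_1(1)=0$, the function $g_1-g_0$ is positive at $0$ and negative at $1$. If it is continuous, it vanishes at some $p^*\in(0,1)$. Then $\ell_{p^*}$ is constant, so $p^*$ is Maximin by (2.1).

**Remark.** The proof also applies when only pure forecasts are allowed. Parts (i) and (ii) need no change, because the rival $\bar x$ is pure. In (iii), for a continuous rule, replace the small randomization by a small shift of $p^*$.

## 3. Eliciting a set of joint distributions

Let $\mathbf X=(X_1,\dots,X_m)$, and let $B_1,B_2,\dots$ list the events $\{X_1\le q_1,\dots,X_m\le q_m\}$ for $q\in\mathbb Q^m$. We identify a countably additive distribution $P$ of $\mathbf X$ with the sequence $p=(P(B_n))_n$, which determines it.

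Forecasts are points of the cube $[0,1]^{\mathbb N}$, which is compact in the product topology. Options are Borel probabilities on the cube. As in [11], the event $B_n$ is scored by a strictly proper rule $(g_{n,0},g_{n,1})$ with values in $[0,b_n]$, where $\sum_n b_n<\infty$, and the scores are added. Thus

$$\ell_x(p)=\sum_n\big[p_n\,g_{n,1}(x_n)+(1-p_n)\,g_{n,0}(x_n)\big],\qquad \ell_\sigma=\int\ell_y\,\sigma(dy).$$

By uniform convergence, each $\ell_\sigma$ is continuous and affine on the cube. Summing and averaging the strict propriety inequalities shows that (2.1) still holds.

Let $\mathcal P$ be a nonempty set of countably additive distributions, and let $K$ be its closed convex hull in the product topology. (The topology for this closure is not specified in [11].) Weak inequalities between continuous affine functions pass from $\mathcal P$ to $K$. "Maximin" now refers to the set of all countably additive distributions of $\mathbf X$. An *equalizer* is a forecast whose total score is the same in every state. Put

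$$H(p)=\ell_p(p),\qquad D(p,x)=\ell_x(p)-\ell_p(p).$$

Applying Proposition 2.1 to each $B_n$ separately identifies only the smallest closed box containing $\mathcal P$, so we argue with $K$ directly. Both tools are standard. Part (ii) uses the separation argument by which an option that is never optimal is dominated [6, 10]. Part (iii) uses the maximum entropy argument associated with Topsøe [12] and with Grünwald and Dawid [4].

**Proposition 3.1** (compare [11, Proposition 3.1]). *For the summably bounded scores above, the following hold.*

*(i) The E-admissible options are exactly the pure forecasts in $\mathcal P$.*

*(ii) The M-admissible options are exactly the pure forecasts in $K$.*

*(iii) Suppose that every $g_{n,i}$ is continuous. Then $H$ has a unique maximizer $z$ on $K$, and $z$ is the unique Γ-Maximin option. Let $p^*$ be the Maximin forecast.*

*(a) If $p^*\in K$, then $z=p^*$.*

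*(b) If $p^*$ is an equalizer, then $z$ is the unique minimizer of $D(p,p^*)$ over $p\in K$.*

*Proof.* (i) This is (2.1).

(ii) No option beats a forecast $x\in K$, for the same reason as in Section 2.

Let $\sigma$ be any other option. By (2.1), the open sets $\{p:\ell_y(p)<\ell_\sigma(p)\}$, for $y\in K$, cover $K$. Take a finite subcover, indexed by $y_1,\dots,y_k$. The compact convex set

$$C=\big\{\big(\ell_\sigma(p)-\ell_{y_j}(p)\big)_{j\le k}:p\in K\big\}\subset\mathbb R^k$$

is then disjoint from the cone $(-\infty,0]^k$. A strictly separating hyperplane gives weights $w_j\ge0$, summing to $1$, with $w\cdot c>0$ for all $c\in C$. Announcing $y_j$ with probability $w_j$ beats $\sigma$.

(iii) The continuous function $H$ attains its maximum on $K$ at some $z$. Fix $p\in K$ and $0<t<1$, and put $y=(1-t)z+tp$. Then

$$H(z)\ge H(y)=(1-t)\ell_y(z)+t\,\ell_y(p)\ge(1-t)H(z)+t\,\ell_y(p).$$

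So $\ell_y(p)\le H(z)$, and letting $t\to0$ gives $\ell_z(p)\le\ell_z(z)$. Hence (2.3) holds. It shows that $z$ is the unique Γ-Maximin option, and therefore the only maximizer of $H$ on $K$.

Applied to the set of all distributions, this conclusion shows that $p^*$ exists and maximizes $H$ on a superset of $K$, which gives (a). In (b), $\ell_{p^*}$ is constant on $K$, so minimizing $D(\cdot,p^*)=\ell_{p^*}-H$ is the same as maximizing $H$. □

**Remark.** Suppose that the rules are multiples of one continuous normalized rule, as in [11], and that $\mathbf X$ can take every value in $\mathbb R^m$. Then the hypothesis of (b) holds. Indeed, if $r$ is the equalizer for a single event, the constant sequence $(r,r,\dots)$ is an equalizer. It is the limit of the distributions with mass $r$ at $(-k,\dots,-k)$ and mass $1-r$ at $(k,\dots,k)$. So it is Maximin by (2.3).

Clause (iii-b) of [11, Proposition 3.1] instead selects the $p\in K$ that minimizes $\ell_p(p^*)$, or equivalently $D(p^*,p)$. For Brier score, $D$ is symmetric and the two formulas agree. In general the order of the arguments matters.

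**Example 3.1** (The order of the arguments in $D$). Let $X$ take values in $\{1,2,3\}$, and write a distribution as the pair $(P(X\le1),P(X\le2))$. Use the rule $g_0(x)=2x^3$, $g_1(x)=1-3x^2+2x^3$ from [11, Example 2.1], giving equal total weight to these two events. Up to a positive factor,

$$\ell_x(p)=\sum_{i=1}^2\big(p_i-3p_ix_i^2+2x_i^3\big).$$

The Maximin forecast is the equalizer $p^*=(r,r)$, where $r=1/\sqrt3$.

Take $\mathcal P=\{(0,0),(1/2,1)\}$, so that $K=\{(t,2t):0\le t\le1/2\}$ and $p^*\notin K$. On $K$ we have $H=3t-9t^3$, so the unique Γ-Maximin forecast has $t=1/3$. However,

$$\ell_{(t,2t)}(p^*)=2r-15rt^2+18t^3$$

is minimized at $t=5r/9\approx0.321$. Thus clause (iii-b) of [11, Proposition 3.1] fails as printed.

## 4. Summary, and an open question

For one event and real-valued scores, the elicitation theorem of [11] follows from the fact that slopes decrease as the forecast increases. Moving a forecast to the nearest point of the hull gives (2.2). Applied outside the hull, this inequality settles Maximality. Applied to the Maximin forecast, it settles Γ-Maximin. A randomized forecast is beaten by a mixture of its two truncations.

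For distributions, our proof of the Maximality clause permits randomized rivals. We have not determined which discontinuous rules always allow a pure rival there.

## A. Infinite scores

Now let $g_0,g_1$ take values in $(-\infty,\infty]$, with $0\cdot\infty=0$. Assume that $g_0$ is continuous at $0$ and $g_1$ is continuous at $1$. These conditions are among the hypotheses of the representation used in [11, Theorem 2.1].

**Example A.1** (Logarithmic score). Let $g_1(x)=-\log x$, $g_0(x)=-\log(1-x)$ and $\mathcal P=(0,1/2]$. The forecast $0$ belongs to $I$, but its expected loss is infinite throughout $\mathcal P$. So $1/2$ beats it, and part (ii) of Proposition 2.1 fails without an exception.

This is the only kind of exception.

**Proposition A.1.** *For a strictly proper rule as above, Proposition 2.1 holds with one change. In (ii), remove from $I$ any $e\in\{0,1\}$ for which $e\notin\mathcal P$ and $g_{1-e}(e)=\infty$.*

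*Proof.* Strict propriety forces $\ell_x(x)<\infty$, so only $g_1(0)$ and $g_0(1)$ can be infinite. Each $g_i$ is bounded below by $g_i(i)$, and is monotone on $(0,1)$ by Lemma 2.1. Hence $\ell_\sigma$ is defined and (2.1) holds. This gives (i), and gives everything when $\mathcal P$ is a singleton. So assume that $\mathcal P$ has at least two points.

Call $\sigma$ *finite* if $\ell_\sigma$ is real-valued. Any other option has finite expected loss for at most one $p$, and so has infinite expected loss somewhere on $\mathcal P$. Such an option beats nothing and is not Γ-Maximin.

The proof of Proposition 2.1 applies unchanged to the finite options. Indeed, every new forecast it introduces lies in $(0,1)$: this is true of $t$, of $y$, and, because $I$ is nondegenerate, of $\bar x$ when $\bar x\ne x$. This proves (iii), and proves (ii) for finite options.

It remains to decide the M-admissibility of an option $\sigma$ that is not finite. By symmetry, suppose that $\ell_\sigma(1)=\infty$, so that $\ell_\sigma=\infty$ on $(0,1]$. The only pure forecast that can have this property is $0$.

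- If $0\notin\mathcal P$, then $1/2$ beats $\sigma$.
- If $0\in\mathcal P$ and $\sigma=0$, then $\sigma$ is E-admissible, hence M-admissible.
- If $0\in\mathcal P$ and $\sigma\ne0$, then $g_0(0)<\ell_\sigma(0)$ by (2.1). By continuity of $g_0$ at $0$, every sufficiently small $y>0$ beats $\sigma$. □
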